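\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breakable]{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}

\title{Scale-Free $\delta$-Level Coherent Output Synchronization in Prescribed Time on Lipschitz Time-Varying Networks without Connectivity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\delta$-level coherent output synchronization of linear multi-agent systems (MAS) on directed networks that change with time. The edge weights are arbitrary nonnegative locally Lipschitz functions, the links may carry arbitrary constant delays, and no connectivity is assumed at any instant or over any interval. For right-invertible agents, not necessarily identical, we construct a noncollaborative funnel-type protocol from the agent's own model, the level $\delta$ and a time $T$. Started from rest, it keeps the weighted disagreement of each agent with its neighbors below $\delta$ from time $T$ on, for every such network, all initial conditions of the agents and all locally bounded disturbances. For identical agents with linearly independent outputs, right-invertibility is also necessary, even with collaboration and without disturbances.

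The proof rests on a maximum principle for the control signals. Given bounds on the in-degrees, the rates of change of the weights, the disturbances and the initial data, it bounds the inputs on each finite horizon independently of the number of agents. For identical, detectable, right-invertible, minimum-phase agents with bounded disturbances, the inputs are bounded for all time on every fixed delay-free graph.
\end{abstract}

\section{Introduction}

In a multi-agent system (MAS) with diffusive coupling, agent $i$ measures a weighted sum $\zeta_i$ of the differences between its output and the outputs of its neighbors. A protocol is called scale-free if it is designed without information about the graph or the number of agents. Nojavanzadeh, Liu, Saberi and Stoorvogel \cite{NLSS} introduced a scale-free objective for agents subject to disturbances of unknown size: every $\|\zeta_i\|$ should eventually stay below a given level $\delta$. This objective, \emph{$\delta$-level coherent synchronization}, makes sense whether or not the graph is connected.

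Stoorvogel, Saberi and Nojavanzadeh \cite{SSN} treat output coupling of identical agents on an arbitrary fixed graph. They use dead-zone adaptation, as in $\lambda$-tracking \cite{IR}. Their noncollaborative protocol is for left-invertible, minimum-phase agents of relative degree one with matched disturbances. For right-invertible, minimum-phase agents they use a collaborative protocol, in which observer states are sent over the network.

An objective that needs no connectivity is most useful when links appear and disappear, as they do when groups of vehicles split and merge. The work closest to that setting falls into three groups.
\begin{enumerate}
\item \emph{Consensus on time-varying graphs.} The classical results assume joint connectivity over time \cite{Moreau,RB}. The individual graphs may lack a spanning tree, as in the recent work \cite{Xu}, but agreement requires that information eventually spreads through the network. Without connectivity, undisturbed single integrators converge to clusters if the interactions are cut-balanced \cite{HT}.
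\item \emph{Funnel coupling.} Funnel control \cite{IRS} was applied to the signals $\zeta_i$ by Shim and Trenn \cite{ST}. Lee, Trenn and Shim \cite{LTS} proved that it keeps all $\zeta_i$ within prescribed bounds for heterogeneous, fully actuated nonlinear agents on a fixed, connected, undirected graph. They leave underactuated agents open \cite[Remark 3]{LTS}. An edge-wise version for relative degree one is given in \cite{LBTS}.
\item \emph{High-order agents on rooted graphs.} Prescribed performance designs for leader-following are given in \cite{BR,KR}. Minimum-phase agents are synchronized without exchange of controller states in \cite{GSS}, with gains that depend on bounds for the graph.
\end{enumerate}

Three questions are not answered by these results.
\begin{itemize}
\item \emph{Changing networks.} Does $\delta$-level coherency remain free of connectivity assumptions when the graph varies? The proofs in \cite{NLSS,SSN} use the bi-components of a fixed graph and a diagonal Lyapunov matrix for each. Those in \cite{LTS} use symmetry and connectivity.
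\item \emph{Time of validity.} With adaptive gains, the time after which the level is respected is unknown, since a large disturbance can arrive late. For which agents can this time be prescribed?
\item \emph{Control effort.} Can the inputs be bounded without reference to the number of agents or to the Laplacian spectrum?
\end{itemize}

We address these questions for linear agents on directed networks with locally Lipschitz weights. There are three contributions.
\begin{enumerate}
\item For every right-invertible agent model we give a noncollaborative protocol which, started from rest, guarantees $\|\zeta_i(t)\|\le\delta$ for all $t\ge T$, with $T$ prescribed (Theorem \ref{thm:main}). The agents may be heterogeneous, unstable and of any relative degree. The disturbances may be unmatched and need only be locally bounded. The links may have constant delays, and no connectivity is required.
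\item For identical agents with $C$ of full row rank, we show that right-invertibility is necessary, with or without collaboration (Theorem \ref{thm:iff}). We also show that the weights cannot in general be allowed to jump (Proposition \ref{prop:jump}).
\item We bound the inputs on finite horizons by local quantities only: in-degrees, rates of change of the weights, disturbances and initial data. Under minimum-phase and further assumptions we obtain bounds for all time (Theorems \ref{thm:bounded} and \ref{thm:stable}). In particular, the agents for which \cite{SSN} uses collaboration can be handled on every fixed graph without it, with bounded inputs and protocol states.
\end{enumerate}

The design starts from a feature of the collaborative protocol in \cite{SSN}: its observer errors behave like agents of relative degree one, whatever the actual relative degree. We use a local precompensator to give the agent itself this behavior, up to a bounded error that is treated as another disturbance. The precompensator contains a cascade of funnel filters, an idea related to \cite{BergerReis}. The loop is closed by node-wise funnel coupling as in \cite{ST,LTS}.

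The main new step is Lemma \ref{lem:key}, which shows that this coupling stays finite on an arbitrary network. It applies a maximum principle to a combination of the control signal and the output, in the spirit of Bernstein's gradient estimates for partial differential equations \cite[Chapter 15]{GT}.

As in \cite{SSN}, the models are known and there is no measurement noise. Like other funnel controllers, our protocol is defined on an open set, and we prove that solutions never leave this set. On a general time-varying network the inputs may grow without bound as $t\to\infty$. Remark \ref{rem:unbounded} shows that this cannot be avoided.

\subsection*{Preliminaries on graph theory}

We write $\|\cdot\|$ for the Euclidean norm, and $|\cdot|$ for the maximum norm and its induced matrix norm. Scalar functions act on vectors componentwise. We set $t_+=\max\{t,0\}$.

A weighted directed graph on $\{1,\ldots,N\}$ is given by weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ means that there is an edge from $j$ to $i$. Its Laplacian $L$ is defined by $(Lz)_i=\sum_j a_{ij}(z_i-z_j)$. The graph has a directed spanning tree if and only if $\ker L$ is spanned by the vector $\mathbf 1$ of ones \cite{RB}.

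For any graph and $t\ge0$, the matrix $e^{-Lt}$ is row-stochastic, so the eigenvalue $0$ of $L$ is semisimple. The other eigenvalues have positive real part by Gershgorin's theorem. Hence $\lim_{t\to\infty}e^{-Lt}$ exists and is a row-stochastic projection onto $\ker L$.

\section{Problem formulation}

The agents are described by
\begin{equation}\label{eq:agent}
\dot x_i=A_ix_i+B_iu_i+E_iw_i,\qquad y_i=C_ix_i\in\R^p,\qquad i=1,\ldots,N.
\end{equation}
Only the output dimension $p$ has to be common to all agents. The disturbances $w_i$ are measurable and bounded on bounded intervals. Agent $i$ has no measurement other than
\begin{equation}\label{eq:zeta}
\zeta_i(t)=(\cL y)_i(t):=\sum_{j=1}^N a_{ij}(t)\bigl(y_i(t)-y_j(t-\tau_{ij})\bigr).
\end{equation}

\begin{definition}
$\mathbb G^N_{\rm tv}$ is the set of networks of $N$ agents with locally Lipschitz weights $a_{ij}:[0,\infty)\to[0,\infty)$, $a_{ii}=0$, and constant delays $\tau_{ij}\ge0$.
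\end{definition}

Let $\bar\tau=\max\tau_{ij}$. The \emph{initial data} are the states $x_i(0)$ and Lipschitz histories $y_i$ on $[-\bar\tau,0]$ with $y_i(0)=C_ix_i(0)$. A \emph{bound on the initial data} is a common bound on all $|x_i(0)|$, on the histories and on their derivatives. On every bounded time interval there are constants $\Delta,\Lambda,\bar w$ such that, for all $i$ and almost all $t$,
\begin{equation}\label{eq:bounds}
\sum_j a_{ij}(t)\le\Delta,\qquad \sum_j|\dot a_{ij}(t)|\le\Lambda,\qquad |w_i(t)|\le\bar w .
\end{equation}
These constants appear in the analysis, but are not available for the design.

\begin{definition}\label{def:sync}
Let $\delta,T>0$. The MAS achieves \emph{$\delta$-level coherent output synchronization in time $T$} if, for all initial data and all disturbances, the closed-loop solution exists on $[0,\infty)$ and
\[
\|\zeta_i(t)\|\le\delta\qquad\text{for all } t\ge T\text{ and all } i .
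\]
\end{definition}

\begin{problem}\label{prob:non}
Given $\delta$ and $T$, find for each agent, from $(A_i,B_i,C_i)$ alone, a \textbf{noncollaborative} protocol
\begin{equation}\label{eq:form}
\dot x_{i,c}=f_i(x_{i,c},\zeta_i),\qquad u_i=g_i(x_{i,c},\zeta_i),\qquad x_{i,c}(0)=0,
\end{equation}
such that Definition \ref{def:sync} is met for every $N$ and every network in $\mathbb G^N_{\rm tv}$.
\end{problem}

\begin{problem}\label{prob:col}
Achieve the same with a \textbf{collaborative} protocol, in which $f_i$ and $g_i$ may also depend on $\tilde\zeta_i=(\cL x_c)_i$. Here the protocol states have a common dimension and vanish for $t\le0$.
\end{problem}

In both problems the protocol state is finite-dimensional, and $f_i,g_i$ are locally Lipschitz on an open set. Existence of a solution includes the requirement that their arguments stay in that set. Identical agents use identical protocols. Unlike \cite{SSN}, we impose no bound on $\tilde\zeta_i$, which only strengthens our negative results.

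\section{Noncollaborative protocol design}

\begin{assumption}\label{ass:ri}
Every agent is right-invertible, that is, $C_i(sI-A_i)^{-1}B_i$ has rank $p$ over the field of rational functions.
\end{assumption}

\begin{remark}
There is no condition on $E_i$, on the relative degree or on uniform rank. Detectability and the location of the zeros matter only for the long-term size of the inputs, which is the subject of Section \ref{sec:inputs}.
\end{remark}

The design is carried out for each agent separately, so we omit the index $i$.

\begin{tcolorbox}[breakable,colback=white]
\textbf{Step 1.} Since $C$ has full row rank, we can choose an invertible $S$ with $CS^{-1}=\begin{pmatrix}I&0\end{pmatrix}$. Write
\[
SAS^{-1}=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad H=S^{-1}\begin{pmatrix}I\\0\end{pmatrix}.
\]
If $(C,A)$ is detectable, choose $S$ such that $A_{22}$ is Hurwitz. This is possible because $(A_{12},A_{22})$ is then detectable, and replacing the second block of coordinates $\eta$ by $\eta-K_0y$ replaces $A_{22}$ by $A_{22}-K_0A_{12}$.

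\medskip
\textbf{Step 2.} By Assumption \ref{ass:ri}, the matrix
\[
R(s)=\begin{pmatrix}sI-A&-B\\C&0\end{pmatrix}
\]
has full row rank over the rational functions. Its Smith form gives a real rational right inverse whose poles are invariant zeros of the agent. Use this inverse to solve
\begin{equation}\label{eq:XU}
R(s)\begin{pmatrix}X(s)\\U(s)\end{pmatrix}=\begin{pmatrix}-H\\0\end{pmatrix}.
\end{equation}
With the smallest possible $r\ge0$, and a minimal joint realization of the strictly proper parts, write
\begin{align*}
X(s)&=\sum_{k=0}^{r-1}X_ks^k+X_f(sI-A_f)^{-1}B_f,\\
U(s)&=\sum_{k=0}^{r}U_ks^k+U_f(sI-A_f)^{-1}B_f .
\end{align*}

\textbf{Step 3.} If $r\ge1$, define polynomials $\Psi_k$ in $\sigma_{r-k+1},\ldots,\sigma_r$ by
\[
\Psi_1=\sigma_r,\qquad
\Psi_{k+1}=\sum_{l=r-k+1}^{r}\frac{\partial\Psi_k}{\partial\sigma_l}\,(1+\sigma_l^2)(\sigma_{l-1}-\sigma_l),\quad 1\le k<r .
\]

\textbf{Step 4.} Let $\kappa=\pi\sqrt p/\delta$. The protocol has states $\psi\in\R$, $q_1,\ldots,q_r\in\R^p$ and $\xi$, all initially zero:
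\begin{equation}\label{eq:protocol}
\begin{aligned}
\dot\psi&=(\kappa-\psi)/T,\\
v&=\tan(\psi\zeta),\qquad q_0=-v,\\
\dot q_k&=\sigma_k:=\tan(q_{k-1}-q_k),\qquad k=1,\ldots,r,\\
\dot\xi&=A_f\xi+B_fq_r,\\
u&=U_0q_r+\sum_{k=1}^rU_k\Psi_k(\sigma)+U_f\xi .
\end{aligned}
\end{equation}
It is defined on the open set where $|\psi\zeta|<\pi/2$ and $|q_{k-1}-q_k|<\pi/2$ for $k=1,\ldots,r$.
\end{tcolorbox}

Since $\psi(0)=0$, every value of $\zeta(0)$ is admissible. The protocol uses no derivative of $\zeta$.

\begin{theorem}\label{thm:main}
Let the agents \eqref{eq:agent} satisfy Assumption \ref{ass:ri}, and let $\delta,T>0$. Then protocol \eqref{eq:protocol} solves Problem \ref{prob:non}.

Moreover, suppose that \eqref{eq:bounds} holds on a bounded interval $[0,t_1]$. Then all $|x_i|$, $|x_{i,c}|$ and $|u_i|$ are bounded on $[0,t_1]$ by a constant that depends only on $t_1,\delta,T,\Delta,\Lambda,\bar w$, a bound on the initial data, and the set of agent models that occur. It does not otherwise depend on $N$, the graph or the delays.
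\end{theorem}

We prove the theorem through four lemmas. The first reduces the agent to relative degree one. The others bound, in turn, the outputs, the signals $v_i$ and the filter states.

\begin{lemma}\label{lem:reduce}
Along any solution, let
\[
\chi=\sum_{k=0}^{r-1}X_kq_r^{(k)}+X_f\xi .
\]
Then $\chi(0)=0$ and $C\chi=0$. Define $\eta$ by $S(x-\chi)=\binom{y}{\eta}$, and write $SE=\binom{E_y}{E_\eta}$. Then
\begin{equation}\label{eq:reduced}
\begin{aligned}
\dot y&=-v+A_{11}y+A_{12}\eta+E_yw+e,\qquad |e|\le r\pi/2,\\
\dot\eta&=A_{21}y+A_{22}\eta+E_\eta w .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The signal $v$ is locally Lipschitz. With $\sigma_0=-\dot v$, we have almost everywhere and componentwise
\begin{equation}\label{eq:sigma}
\dot\sigma_k=(1+\sigma_k^2)(\sigma_{k-1}-\sigma_k),\qquad \sigma_k(0)=0,\qquad k=1,\ldots,r.
\end{equation}
By induction, $q_r^{(k)}=\Psi_k(\sigma)$ for $1\le k\le r$. Hence $\chi(0)=0$ and $u=\sum_{k=0}^rU_kq_r^{(k)}+U_f\xi$.

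Both $\dot\chi-A\chi-Bu+Hq_r$ and $C\chi$ have the form $\sum_{k=0}^rM_kq_r^{(k)}+M_f\xi$ with constant matrices. The associated rational matrices
\[
\sum_{k=0}^rM_ks^k+M_f(sI-A_f)^{-1}B_f
\]
are $(sI-A)X-BU+H$ and $CX$, and these vanish by \eqref{eq:XU}. Their polynomial and strictly proper parts vanish separately. Since $(A_f,B_f)$ is controllable, all $M_k$ and $M_f$ are zero. Therefore $C\chi=0$ and
\[
\tfrac{d}{dt}(x-\chi)=A(x-\chi)+Hq_r+Ew .
\]
Multiplication by $S$ gives \eqref{eq:reduced} with $e=q_r-q_0$. The bound on $e$ holds throughout the domain of the protocol.
\end{proof}

The next lemma adapts the argument of \cite[Lemma 1]{LTS}. Here and below we use an elementary fact on running maxima, stated as Lemma \ref{lem:max} in the appendix.

\begin{lemma}\label{lem:state}
Consider a solution on $[0,\omega)$, and let \eqref{eq:bounds} hold there. Let $Y(t)$ be the largest of the numbers $|y_i(s)|$, $-\bar\tau\le s\le t$, and $|\eta_i(s)|$, $0\le s\le t$, over all agents. Then
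\[
Y(t)\le(Y(0)+\beta t)e^{\alpha t},
\]
where $\alpha=\max_i|S_iA_iS_i^{-1}|$ and $\beta=\max_i(|S_iE_i|\bar w+r_i\pi/2)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:max} to the components of all $\pm y_i$ and $\pm\eta_i$, with $K=Y(0)$. Suppose a component of $y_i(t)$ equals $Y(t)$. By \eqref{eq:zeta}, the same component of $\zeta_i(t)$ is nonnegative, and hence so is that of $v_i(t)$. By \eqref{eq:reduced}, the derivative of this component of $y_i$ is at most $\alpha Y+\beta$. The same holds for $-y_i$ by symmetry, and for $\pm\eta_i$ directly. Thus $\dot Y\le\alpha Y+\beta$ almost everywhere, and Gronwall's inequality applies.
\end{proof}

It remains to prevent $v_i$ from becoming infinite. An agent that moves quickly disturbs those who measure it, and on a directed graph this effect can propagate and return. The maximum principle for $v$ alone gives only $(\cL v)_i\ge0$ at the largest $v_i$, which leaves no margin against disturbances. At a maximum of $v-cy$, however, it gives $(\cL v)_i\ge c\zeta_i$. This is a margin as large as we wish, because $\zeta_i$ is bounded away from zero whenever $v_i$ is large.

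\begin{lemma}\label{lem:key}
Let $0<\omega\le\infty$, and let the weights satisfy the bounds $\Delta,\Lambda$ of \eqref{eq:bounds} on $[0,\omega)$. Let $z_i:[-\bar\tau,\omega)\to\R$ and $\psi_i:[0,\omega)\to[0,\kappa]$ be locally Lipschitz, with $\psi_i(0)=0$ and $|\dot\psi_i|\le\kappa/T$. Put $\zeta=\cL z$ and assume $|\psi_i\zeta_i|<\pi/2$. Let $v_i=\tan(\psi_i\zeta_i)$ for $t\ge0$ and $v_i=0$ for $t<0$. Suppose that
\begin{equation}\label{eq:keyhyp}
|z_i|\le D,\qquad \dot z_i=-v_i+d_i+\mu_i,\qquad |d_i|\le W
\end{equation}
almost everywhere on $[-\bar\tau,\omega)$, where $\cL\mu=0$ and $|\mu_i(t)|\le\max_j|v_j(t)|$. Define
\begin{equation}\label{eq:cV}
c=8\kappa\Bigl(\Delta W+\Lambda D+\frac{\Delta D}{T}\Bigr),\qquad V=3cD+8+\sqrt{2W}.
\end{equation}
Then, on $[0,\omega)$ and for all $i$,
\[
|v_i|\le V,\qquad |\dot v_i|\le V':=(1+V^2)\bigl(\tfrac c4+2\kappa\Delta V\bigr)\quad\text{almost everywhere}.
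\]
\end{lemma}

\begin{proof}
Differentiating $\zeta=\cL z$ and using $\cL\mu=0$ gives
\[
\dot\zeta_i=-(\cL v)_i+(\cL d)_i+\sum_j\dot a_{ij}(t)\bigl(z_i(t)-z_j(t-\tau_{ij})\bigr).
\]
The last two terms are bounded by $2\Delta W$ and $2\Lambda D$, and $|\zeta_i|\le2\Delta D$. By the choice of $c$, almost everywhere
\begin{equation}\label{eq:phase}
\Bigl|\tfrac{d}{dt}(\psi_i\zeta_i)+\psi_i(\cL v)_i\Bigr|\le\frac c4 .
\end{equation}

Define
\[
\Phi_i=v_i-cz_i,\qquad K=2cD+8+\sqrt{2W},\qquad
M(t)=\max\Bigl\{K,\ \max_{j,\ 0\le s\le t}|\Phi_j(s)|\Bigr\}.
\]
For $s\le0$ we have $|\Phi_j(s)|\le cD\le K$. Hence $M(0)=K$, and $|\Phi_j(s)|\le M(t)$ for all $s\in[-\bar\tau,t]$. We show that $M$ is constant.

By Lemma \ref{lem:max}, for almost every $t$ either $\dot M(t)=0$, or one of the functions $\pm\Phi_i$ has the same value and derivative as $M$ at $t$. The hypotheses are invariant under a simultaneous change of sign of $z,v,d,\mu$. So it suffices to prove $\dot\Phi_i(t)\le0$ at almost every $t$ with $\Phi_i(t)=M(t)$.

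At such a time,
\begin{equation}\label{eq:large}
v_i\ge M-cD\ge cD+8+\sqrt{2W},\qquad |v_j|\le M+cD\le v_i+2cD\le3v_i\quad\text{for all }j.
\end{equation}
In particular $\psi_i\zeta_i=\arctan v_i>3/4$. Every term in $(\cL\Phi)_i(t)$ is nonnegative, so
\[
(\cL v)_i\ge c\,(\cL z)_i=c\,\zeta_i .
\]
Inserting this in \eqref{eq:phase} yields
\[
\tfrac{d}{dt}(\psi_i\zeta_i)\le\frac c4-c\,\psi_i\zeta_i\le-\frac c2 .
\]
By \eqref{eq:keyhyp} and \eqref{eq:large}, $|\dot z_i|\le4v_i+W$. Therefore
\[
\dot\Phi_i=(1+v_i^2)\tfrac{d}{dt}(\psi_i\zeta_i)-c\dot z_i
\le-c\Bigl(\tfrac12v_i(v_i-8)-W\Bigr)\le0,
\]
where the last step uses $v_i\ge8+\sqrt{2W}$.

Thus $M\equiv K$ and $|v_i|\le K+cD=V$. The bound on $\dot v_i$ follows from \eqref{eq:phase} and $|(\cL v)_i|\le2\Delta V$.
\end{proof}

\begin{lemma}\label{lem:filter}
Suppose that an agent's protocol satisfies $|v|\le V$ and, almost everywhere, $|\dot v|\le V'$ on $[0,\omega)$. Then, on that interval and for $k=1,\ldots,r$,
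\[
|\sigma_k|\le V',\qquad |q_{k-1}-q_k|\le\arctan V',\qquad |q_k|\le V+k\pi/2 .
\]
\end{lemma}

\begin{proof}
Assume $|\sigma_{k-1}|\le V'$ almost everywhere, which holds for $k=1$. By \eqref{eq:sigma}, a component of $\sigma_k$ cannot increase while it exceeds $V'$, and cannot decrease while it is below $-V'$. Since $\sigma_k(0)=0$, we get $|\sigma_k|\le V'$. The other bounds follow from $q_{k-1}-q_k=\arctan\sigma_k$ and $|q_0|\le V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On intervals shorter than every positive delay, the delayed outputs are known Lipschitz functions. The closed loop is then a Carath\'eodory differential equation that is locally Lipschitz in the state. Hence it has a unique maximal solution, defined on some interval $[0,\omega)$.

Fix $t_1<\infty$ and consider $t<\min\{\omega,t_1\}$. Lemma \ref{lem:state} bounds all $|y_i|$ and $|\eta_i|$ by $D=(Y(0)+\beta t_1)e^{\alpha t_1}$. Let $W$ be the larger of $\alpha D+\beta$ and the bound on the derivatives of the histories. Each agent has $\psi_i=\kappa(1-e^{-t/T})$. By \eqref{eq:reduced}, Lemma \ref{lem:key} applies to each of the $p$ output components, with $z=y$ and $\mu=0$. It gives $|v_i|\le V$ and $|\dot v_i|\le V'$.

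Lemma \ref{lem:filter} now bounds all $q_k$ and $\sigma_k$. The linear equation for $\xi$ bounds $\xi$ on the finite horizon. This in turn bounds $u$, $\chi$ and $x=\chi+S^{-1}\binom y\eta$ for every agent. All these bounds depend only on the quantities listed in the theorem.

In addition, $|\psi\zeta|\le\arctan V$ and $|q_{k-1}-q_k|\le\arctan V'$. So each $(x_{i,c},\zeta_i)$ stays in a compact subset of the domain of its protocol. If $\omega\le t_1$, the closed-loop state would have a bounded derivative and would converge, as $t\uparrow\omega$, to a point from which the solution can be continued. This contradicts maximality. Since $t_1$ was arbitrary, $\omega=\infty$.

Finally, $\psi_i(t)>\kappa/2$ for $t\ge T$. Therefore
\[
\|\zeta_i(t)\|\le\sqrt p\,|\zeta_i(t)|<\frac{\pi\sqrt p}{2\psi_i(t)}<\delta .\qedhere
\]
\end{proof}

\begin{remark}
Suppose there are no delays and the graph has a directed spanning tree at a single instant $t\ge T$. Since $\ker L(t)$ is spanned by $\mathbf 1$, we get $\|y_i(t)-y_j(t)\|\le\gamma\delta$ for all $i,j$, with $\gamma$ depending only on $L(t)$ and $p$. This holds however unstable the agents are and however long the network was disconnected before.
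\end{remark}

\begin{remark}
The existence proof only needs each $\psi_i$ to be nonnegative and locally Lipschitz with $\psi_i(0)=0$, since $\kappa$ and $T$ in Lemma \ref{lem:key} can be chosen anew on each finite horizon. Thus the agents may start their protocols at different times. They may also use any such function with $\psi_i(t)\to\infty$, which gives $\zeta_i(t)\to0$ at a prescribed rate.
\end{remark}

Because the bounds do not involve $N$, we can pass to infinite networks.

\begin{corollary}
Consider countably many agents, drawn from finitely many right-invertible models, on a delay-free network with locally Lipschitz weights. Suppose that $\sup_i|x_i(0)|<\infty$ and that, on each bounded interval, \eqref{eq:bounds} holds uniformly in $i$. Then the closed loop with protocol \eqref{eq:protocol} has a solution on $[0,\infty)$ with $\|\zeta_i(t)\|\le\delta$ for all $i$ and all $t\ge T$.
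\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to the first $N$ agents and the edges among them. On each bounded interval, the states are bounded and Lipschitz uniformly in $i$ and $N$. The arguments of the protocols stay in compact subsets of their domains that are independent of $N$.

By the Arzel\`a--Ascoli theorem and a diagonal argument, all states converge locally uniformly along a subsequence $N\to\infty$. The outputs are uniformly bounded and $\sum_ja_{ij}\le\Delta$, so each $\zeta_i(t)$ converges to the corresponding infinite sum. By dominated convergence, the limit satisfies the closed-loop equations in integral form. It inherits the bound on $\zeta_i$.
\end{proof}

\section{Solvability conditions}

We now show that Assumption \ref{ass:ri} cannot be weakened, and that collaboration does not enlarge the class of agents.

\begin{theorem}\label{thm:iff}
Consider identical agents $(A,B,C,E)$ with $\rank C=p$, where $E$ is arbitrary and may be zero. For any $\delta,T>0$, the following are equivalent.
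\begin{enumerate}
\item Problem \ref{prob:non} is solvable.
\item Problem \ref{prob:col} is solvable.
\item $(A,B,C)$ is right-invertible.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. Suppose that a protocol $(f,g)$ solves Problem \ref{prob:col} but that the agents are not right-invertible.

There is a polynomial row vector $h(s)=\sum_{k=0}^\ell h_ks^k$ with $\|h_\ell\|=1$ and $h(s)C(sI-A)^{-1}B=0$. Since $\rank C=p$, we can choose $\bar x$ with $h_\ell C\bar x=2\delta$.

Let $\bar y$ be any output of the undisturbed model with state $\bar x$ at time $T$, and let $J$ denote integration from $T$. The forced response $\bar y(t)-Ce^{A(t-T)}\bar x$ is annihilated by $\sum_kh_kJ^{\ell-k}$. Hence there is a constant $c_0$, independent of the input, such that
\begin{equation}\label{eq:slow}
|h_\ell\bar y(t)-2\delta|\le c_0(t-T)\Bigl(1+\max_{[T,t]}\|\bar y\|\Bigr),\qquad T\le t\le T+1 .
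\end{equation}

Take two agents without delays or disturbances, with
\[
a_{12}=0,\qquad a_{21}(t)=\min\{(t-T)_+,1\},\qquad x_1(0)=0,\qquad x_2(0)=\lambda e^{-AT}\bar x,
\]
where $\lambda>1$. Up to time $T$ both protocols receive zero signals. They therefore produce the same input and reach the same state $x_c^*$, which is independent of $\lambda$. Consequently $\bar y=(y_2-y_1)/\lambda$ satisfies \eqref{eq:slow}, and
\begin{equation}\label{eq:ramp}
\zeta_2(t)=\lambda(t-T)\,\bar y(t),\qquad T\le t\le T+1 .
\end{equation}

We claim that $\bar y$ is bounded on $[T,T+1/\lambda]$, uniformly for large $\lambda$. The point $(x_c^*,0,0)$ lies in the open domain of the protocol. So $f$ and $g$ are bounded on a set
\[
\mathcal N=\{\|x_c-x_c^*\|\le b,\ \|\zeta\|\le b,\ \|\tilde\zeta\|\le b\},\qquad b>0 .
\]
Choose $\theta\in(0,1)$ with $\theta\|C\bar x\|\le b/2$. As long as $t\le T+\theta/\lambda$ and the arguments of both protocols have remained in $\mathcal N$ since time $T$, the quantities $x_{i,c}-x_c^*$, $\tilde\zeta_i$ and $\bar y-C\bar x$ are $O(1/\lambda)$. By \eqref{eq:ramp}, $\|\zeta_2\|\le b/2+O(1/\lambda)$, while $\zeta_1=0$.

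For large $\lambda$ the boundary of $\mathcal N$ is therefore not reached, and $\bar y$ is uniformly bounded on $[T,T+\theta/\lambda]$. On $[T+\theta/\lambda,T+1/\lambda]$, the requirement $\|\zeta_2\|\le\delta$ and \eqref{eq:ramp} give $\|\bar y\|\le\delta/\theta$. This proves the claim.

By \eqref{eq:slow} and \eqref{eq:ramp}, $h_\ell\zeta_2(T+1/\lambda)\to2\delta$ as $\lambda\to\infty$. This contradicts $\|\zeta_2\|\le\delta$.
\end{proof}

\begin{remark}
The proof uses a single network, in which one link appears at unit rate. It applies to full-state coupling with $\rank B<\dim x$, and to all other models with more independent outputs than inputs. Such models are admitted in \cite{NLSS,SSN}, where the graph is fixed and the time is not prescribed.
\end{remark}

The next result shows that some regularity of the weights is needed, even if no time is prescribed and the disturbances are bounded.

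\begin{proposition}\label{prop:jump}
Consider identical agents with $Ce^{At}E\not\equiv0$ and no delays. Let the Laplacian equal $L_1$ on $[2k,2k+1)$ and $L_2$ on $[2k+1,2k+2)$ for $k=0,1,\ldots$, where $\ker L_1\not\subset\ker L_2$. Fix $\delta>0$, initial data and any protocol, collaborative or not. Then there is a bounded disturbance for which either the solution is not global, or $\max_i\|\zeta_i(2k+1)\|>\delta$ for every $k$.
\end{proposition}

\begin{proof}
Assume that solutions are global for all bounded disturbances. Choose $h\in\ker L_1$ with $|L_2h|=1$. Choose a bounded function $w^*$ on $[0,1]$ such that $y^*=\int_0^1Ce^{A(1-s)}Ew^*(s)\,ds$ satisfies $\|y^*\|>2\delta$.

Given the state at time $2k$, compare the disturbances $w_i=0$ and $w_i(t)=h_iw^*(t-2k)$ on $[2k,2k+1)$. Since $L_1h=0$, they produce the same measurements, protocol states and inputs on this interval. The two values of $\zeta_i(2k+1)$ differ by $(L_2h)_iy^*$. So one of the two disturbances gives $\max_i\|\zeta_i(2k+1)\|>\delta$. Make this choice successively for each $k$, with zero disturbance on the remaining intervals.
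\end{proof}

\section{Bounds on the control inputs}\label{sec:inputs}

If an agent has invariant zeros in the closed right half plane, $A_f$ need not be Hurwitz, and the inputs may grow even on a fixed graph. For bounds on an infinite horizon we add the following.

\begin{assumption}\label{ass:mp}
Every agent is right-invertible, has all its invariant zeros in the open left half plane, and has $(C_i,A_i)$ detectable.
\end{assumption}

\begin{remark}
Assumption \ref{ass:mp} follows from the conditions under which \cite{SSN} designs a collaborative protocol. It makes both $A_{22}$ and $A_f$ Hurwitz.
\end{remark}

For identical agents, the inputs are controlled by the disagreement of the outputs. The common motion may be unbounded.

\begin{theorem}\label{thm:bounded}
Consider identical agents satisfying Assumption \ref{ass:mp}, with protocol \eqref{eq:protocol} and no delays. Suppose that \eqref{eq:bounds} holds on $[0,\infty)$. Let $\Pi$ be a constant row-stochastic matrix with $L(t)\Pi=0$ for all $t$, and write $\hat x_i=x_i-\sum_j\Pi_{ij}x_j$.

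If $|C\hat x_i|\le D$ for all $i$ on $[0,t_1)$, where $t_1\le\infty$, then all $|u_i|$, $|x_{i,c}|$ and $|\hat x_i|$ are bounded on $[0,t_1)$ by a polynomial in $D,\Delta,\Lambda,\bar w$ and $\max_i|\hat x_i(0)|$. This polynomial depends only on the agent model, $\delta$ and $T$.

In particular, all inputs and protocol states are bounded on $[0,\infty)$ in each of the following cases.
\begin{enumerate}
\item The graph is fixed, and otherwise arbitrary.
\item For some $\varepsilon>0$, the edges of weight at least $\varepsilon$ contain a directed spanning tree at every instant.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the hat in the same way for all other signals. Since $L(t)\Pi=0$, we have $\zeta=\cL\hat y$. Since the agents are identical, \eqref{eq:reduced} gives
\begin{align*}
\dot{\hat y}_i&=-v_i+\sum_j\Pi_{ij}v_j+d_i,\qquad d_i=A_{11}\hat y_i+A_{12}\hat\eta_i+E_y\hat w_i+\hat e_i,\\
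\dot{\hat\eta}_i&=A_{22}\hat\eta_i+A_{21}\hat y_i+E_\eta\hat w_i .
\end{align*}
Here $|\hat w_i|\le2\bar w$ and $|\hat e_i|\le r\pi$. As $A_{22}$ is Hurwitz, $|\hat\eta_i|$ and $|d_i|$ are at most
\[
W=c_1\bigl(1+D+\bar w+\max_j|\hat x_j(0)|\bigr),
\]
with $c_1$ depending only on the model.

Apply Lemma \ref{lem:key} componentwise with $z=\hat y$ and $\mu=\Pi v$, and then apply Lemma \ref{lem:filter}. Using $\sqrt{2W}\le1+W$, we obtain polynomial bounds on $v$, $q_k$ and $\sigma_k$. Since $A_f$ is Hurwitz, the same follows for $\xi$, and hence for $u_i$, $\chi_i$ and $\hat x_i$.

In case 1, take $\Pi=\lim_{t\to\infty}e^{-Lt}$. Then $I-\Pi$ vanishes on $\ker L$, so there is a $\gamma$ with
\begin{equation}\label{eq:gamma}
|(I-\Pi)z|\le\gamma|Lz|\qquad\text{for all }z\in\R^N .
\end{equation}
In case 2, define $\Pi$ by $\Pi z=z_1\mathbf 1$. The Laplacians with in-degrees at most $\Delta$ and a spanning tree of weights at least $\varepsilon$ form a compact set, and each has kernel spanned by $\mathbf 1$. So \eqref{eq:gamma} holds with one $\gamma$ for all $L(t)$.

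In both cases, Theorem \ref{thm:main} gives $|\hat y_i|\le\gamma\delta$ for $t\ge T$, and $\hat y_i$ is bounded on $[0,T]$ by continuity. The first part then applies with $t_1=\infty$.
\end{proof}

In cases 1 and 2, the resulting value of $D$ depends on the network. For open-loop stable agents, a small change in the design gives a bound that is uniform in time, size and topology together. Replace \eqref{eq:XU} by
\begin{equation}\label{eq:XU2}
R(s)\begin{pmatrix}X(s)\\U(s)\end{pmatrix}=\begin{pmatrix}0\\ \frac1{s+1}I\end{pmatrix}.
\end{equation}

\begin{theorem}\label{thm:stable}
Consider agents, not necessarily identical, that satisfy Assumption \ref{ass:mp} and have $A_i$ Hurwitz. Then protocol \eqref{eq:protocol}, designed with \eqref{eq:XU2}, solves Problem \ref{prob:non}. If \eqref{eq:bounds} holds on $[0,\infty)$, then the bound of Theorem \ref{thm:main} holds with a constant independent of $t_1$.
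\end{theorem}

\begin{proof}
The matrix $A_f$ is again Hurwitz. The argument of Lemma \ref{lem:reduce} now gives $\dot\chi=A\chi+Bu$ and $C\dot\chi+C\chi=q_r$. So $\tilde x=x-\chi$ satisfies $\dot{\tilde x}=A\tilde x+Ew$ with $\tilde x(0)=x(0)$, and
\[
\dot y=-y-v+\tilde d,\qquad \tilde d=(q_r-q_0)+C(\dot{\tilde x}+\tilde x).
\]
Since $A$ is Hurwitz, $|\tilde d|\le D$ for a constant $D$ that depends only on the models, $\bar w$ and the bound on the initial data. Enlarge $D$ so that it also bounds the histories and their derivatives.

Repeat the proof of Lemma \ref{lem:state} for the components of $\pm y_i$, with $K=D$. A component that attains the running maximum $M\ge D$ has derivative at most $-M+D\le0$. Hence $|y_i|\le D$ as long as the solution exists. Lemma \ref{lem:key} applies with $W=2D$ and $\mu=0$.

The rest of the proof of Theorem \ref{thm:main} is unchanged. Since $A_f$ is Hurwitz, the horizon enters the constants only through $\Delta,\Lambda,\bar w$.
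\end{proof}

The bound \eqref{eq:cV} contains a term of order $\Lambda D^2/\delta$. For single integrators, this term is needed by every protocol.

\begin{proposition}\label{prop:sharp}
Consider scalar agents $\dot y_i=u_i$ without delays, whose initial outputs lie in an interval of length $D$. Let $\Lambda>0$ and $\Delta D\ge2\delta$.
\begin{enumerate}
\item On every network satisfying the bounds $\Delta,\Lambda$ for all time, protocol \eqref{eq:protocol} gives
\[
\sup_{i,t}|u_i(t)|\le6\pi\Bigl(\Lambda+\frac\Delta T\Bigr)\frac{D^2}{\delta}+8 .
\]
\item There are such a network and such initial outputs for which every protocol solving Problem \ref{prob:non} or \ref{prob:col} has $\sup_{i,t}|u_i(t)|\ge\Lambda D^2/(8\delta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $X=0$, $U=1$ and $r=0$, so $u_i=-v_i$. After a common translation of the outputs, Lemma \ref{lem:state} with $\alpha=\beta=0$ gives $|y_i|\le D/2$. Lemma \ref{lem:key}, with $W=0$, $\kappa=\pi/\delta$ and $D/2$ in place of $D$, gives the first claim.

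For the second, take two agents with $y_2(0)-y_1(0)=D$, $a_{12}=0$ and $a_{21}=\min\{\Lambda(t-T)_+,\Delta\}$. Their inputs agree up to time $T$, so their distance is still $D$ at that time. At time $T+2\delta/(\Lambda D)$ the weight is $2\delta/D$, so their distance is at most $D/2$. Thus $|u_2-u_1|\ge\Lambda D^2/(4\delta)$ at some intermediate time.
\end{proof}

\begin{remark}\label{rem:unbounded}
Bounded inputs cannot be guaranteed on all time-varying networks, even under global bounds \eqref{eq:bounds}. Take three agents $\dot y_i=u_i+w_i$, starting at zero, with $w_1=1$ and $w_2=w_3=0$. Let the only nonzero weights be $a_{21}=\cos^2t$ and $a_{23}=\sin^2t$. Agents 1 and 3 receive nothing and apply the same input, so $y_1-y_3=t$. Agent 2 must be within $\delta$ of each of them in turn, at intervals of $\pi/2$. Hence $u_2-u_3$ is unbounded under every protocol that eventually maintains the level $\delta$.
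\end{remark}

\section{Examples}

We give the protocol explicitly for three single-output models. Throughout,
\[
\dot\psi_i=\frac{\pi/\delta-\psi_i}{T},\qquad v_i=\tan(\psi_i\zeta_i),
\]
and all protocol states start at zero.

\subsection{Double and triple integrators}

For a double integrator with position output, take $H=(1,1)^{\mathsf T}$. Then \eqref{eq:XU} gives $X=(0,1)^{\mathsf T}$ and $U=s+1$. The protocol is
\[
\dot q_i=-\tan(v_i+q_i),\qquad u_i=q_i-\tan(v_i+q_i).
\]
For a triple integrator, take $H=(1,2,1)^{\mathsf T}$. Then $X=(0,1,s+2)^{\mathsf T}$ and $U=(s+1)^2$, which gives
\begin{gather*}
\dot q_{i1}=\sigma_{i1}=-\tan(v_i+q_{i1}),\qquad \dot q_{i2}=\sigma_{i2}=\tan(q_{i1}-q_{i2}),\\
u_i=q_{i2}+2\sigma_{i2}+(1+\sigma_{i2}^2)(\sigma_{i1}-\sigma_{i2}).
\end{gather*}
Neither model has relative degree one, so both lie outside the noncollaborative result of \cite{SSN}. By Theorem \ref{thm:main}, any mixture of them achieves the level $\delta$ from time $T$ on, on every network in $\mathbb G^N_{\rm tv}$, with disturbances acting on every state.

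\subsection{A stable agent}

The agent used in \cite{SSN} to illustrate the collaborative protocol has a Hurwitz state matrix and transfer function
\[
\frac{2s^2+9s+12}{(s+1)(s+2)(s+3)} .
\]
With \eqref{eq:XU2} we obtain $r=0$, and $u_i$ is the output of the filter
\[
U(s)=\frac{(s+2)(s+3)}{2s^2+9s+12}
\]
driven by $-v_i$. No protocol states are exchanged. By Theorem \ref{thm:stable}, once $\delta,T,\Delta,\Lambda,\bar w$ and a bound on the initial data are fixed, a single constant bounds all inputs, for all times, network sizes, topologies and delays.

\appendix
\section{Running maxima}

\begin{lemma}\label{lem:max}
Let $F_1,\ldots,F_m$ be locally Lipschitz on $[0,\omega)$, let $K\ge\max_lF_l(0)$, and put
\[
M(t)=\max\Bigl\{K,\ \max_{l,\ 0\le s\le t}F_l(s)\Bigr\}.
\]
Then $M$ is nondecreasing and locally Lipschitz. For almost every $t$, either $\dot M(t)=0$, or there is an $l$ with $F_l(t)=M(t)$ and $\dot F_l(t)=\dot M(t)$.
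\end{lemma}

\begin{proof}
Monotonicity is clear. On a compact interval $[0,t_1]$, a common Lipschitz constant of the $F_l$ is also one for $M$. Let $t>0$ be a point where $M$ and all $F_l$ are differentiable. If $F_l(t)<M(t)$ for all $l$, then $M$ is constant on a right neighborhood of $t$, so $\dot M(t)=0$. Otherwise one of the nonnegative functions $M-F_l$ vanishes at $t$, and its derivative there is zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BR} C.~P. Bechlioulis and G.~A. Rovithakis. Decentralized robust synchronization of unknown high order nonlinear multi-agent systems with prescribed transient and steady state performance. \emph{IEEE Trans. Automat. Control}, 62(1):123--134, 2017.

\bibitem{BergerReis} T.~Berger and T.~Reis. The funnel pre-compensator. \emph{Int. J. Robust Nonlinear Control}, 28(16):4747--4771, 2018.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2nd edition, 1983.

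\bibitem{GSS} H.~F. Grip, A.~Saberi, and A.~A. Stoorvogel. Synchronization in networks of minimum-phase, non-introspective agents without exchange of controller states: homogeneous, heterogeneous, and nonlinear. \emph{Automatica}, 54:246--255, 2015.

\bibitem{HT} J.~M. Hendrickx and J.~N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. \emph{IEEE Trans. Automat. Control}, 58(1):214--218, 2013.

\bibitem{IR} A.~Ilchmann and E.~P. Ryan. Universal $\lambda$-tracking for nonlinearly-perturbed systems in the presence of noise. \emph{Automatica}, 30(2):337--346, 1994.

\bibitem{IRS} A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin. Tracking with prescribed transient behaviour. \emph{ESAIM Control Optim. Calc. Var.}, 7:471--493, 2002.

\bibitem{KR} I.~Katsoukis and G.~A. Rovithakis. A low complexity robust output synchronization protocol with prescribed performance for high-order heterogeneous uncertain MIMO nonlinear multiagent systems. \emph{IEEE Trans. Automat. Control}, 2022. doi:10.1109/TAC.2021.3096803.

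\bibitem{LBTS} J.~G. Lee, T.~Berger, S.~Trenn, and H.~Shim. Edge-wise funnel output synchronization of heterogeneous agents with relative degree one. arXiv:2110.05330, 2021.

\bibitem{LTS} J.~G. Lee, S.~Trenn, and H.~Shim. Synchronization with prescribed transient behavior: heterogeneous multi-agent systems under funnel coupling. \emph{Automatica}, 141:110276, 2022. Numbering refers to the extended version, arXiv:2012.14580.

\bibitem{Moreau} L.~Moreau. Stability of multiagent systems with time-dependent communication links. \emph{IEEE Trans. Automat. Control}, 50(2):169--182, 2005.

\bibitem{NLSS} D.~Nojavanzadeh, Z.~Liu, A.~Saberi, and A.~A. Stoorvogel. Scalable $\delta$-level coherent state synchronization of multi-agent systems with adaptive protocols and bounded disturbances. arXiv:2308.11959.

\bibitem{RB} W.~Ren and R.~W. Beard. Consensus seeking in multiagent systems under dynamically changing interaction topologies. \emph{IEEE Trans. Automat. Control}, 50(5):655--661, 2005.

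\bibitem{ST} H.~Shim and S.~Trenn. A preliminary result on synchronization of heterogeneous agents via funnel control. In \emph{Proc. 54th IEEE Conf. Decision and Control}, 2015.

\bibitem{SSN} A.~A. Stoorvogel, A.~Saberi, and D.~Nojavanzadeh. Scale-free $\delta$-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances. arXiv:2602.10523, 2026.

\bibitem{Xu} H.~Xu, B.~Wang, S.~Liu, C.~Shen, X.~Meng, and G.~Wen. A network transformation mapping approach to synchronization of multi-agent systems with disconnected switching topologies. arXiv:2604.23203, 2026.

\end{thebibliography}

\end{document}
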